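\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bq}{\bar q}
\newcommand{\sm}{\mathsf m}
\newcommand{\sv}{\mathsf v}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The overlap central limit theorem on the\\ Nishimori line breaks down at $N^{1/3}$ replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the Nishimori line, the rescaled overlaps of a fixed number $n$ of replicas of an $N$-spin system are known to be jointly Gaussian in the limit. We let $n$ grow with $N$, for bounded spins and at any non-critical point where the overlap concentrates on one value. We prove that the standardized overlap array approaches a standard Gaussian in Wasserstein distance if and only if $n^3/N\to0$. For the doubly centered array we find the exact asymptotics of this distance when $1\ll n\le N^{1/2-\varepsilon}$.
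\end{abstract}

\section{Introduction}

The Gibbs measure of a mean-field spin glass is usually observed through the overlaps of its replicas, that is, through the Gram matrix of independent samples. In a replica symmetric phase the overlaps concentrate, and the next question concerns their joint fluctuations. These are Gaussian for the Sherrington--Kirkpatrick model at high temperature \cite{GT,Tal}. Stein's method was combined with the cavity method for this model in \cite{CC}, and a quantitative theorem for the Ghatak--Sherrington model appears in \cite{SW}. At the critical temperature the limit is no longer Gaussian \cite{DH}.

On the Nishimori line \cite{Nis} the Gibbs measure is the posterior of an inference problem, the spiked Wigner model, and no high temperature condition is needed. El Alaoui, Krzakala and Jordan \cite{EKJ} computed the limiting covariances of the overlaps. Camilli, Contucci and Mingione \cite{CCM} then proved that the overlap array of any fixed number $n$ of replicas is asymptotically Gaussian. To our knowledge, the number of replicas is fixed in all existing central limit theorems for overlap arrays in these models.

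We determine how far the theorem of \cite{CCM} extends in $n$. Under its non-criticality assumptions, it holds in Wasserstein distance for $n=o(N^{1/3})$ and fails for every other sequence. The obstruction is a positive bias in the product of the three overlaps around a triangle of replicas. After double centering, and for $1\ll n\le N^{1/2-\varepsilon}$, this bias accounts for the whole leading order of the distance to the Gaussian.

The exponent $1/3$ is familiar from Wishart matrices. The Gram matrix of $n$ standard Gaussian vectors in $\mathbb R^N$ is close to a Gaussian matrix exactly when $n^3\ll N$, and triangles detect the difference \cite{JL,BDER,RR}. There are extensions to independent non-Gaussian entries \cite{BG,FK} and to correlated Gaussian entries \cite{NZ,BBH}. These results use Gaussianity or the independence of the $N$ coordinates. A posterior sample has neither property, and we have no Poincar\'e or transport inequality for the posterior in the full range of parameters considered here.

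Our main tool is an exact change of variables. It exchanges one spin between two replicas and shifts one row of the disorder so that the Gaussian weight of the pair is unchanged. Its cost factorizes over the remaining replicas, which makes it possible to treat many of them at once. Exchanges of spins between replicas at fixed disorder are familiar from cluster algorithms \cite{Hou}, but we have not seen the compensating shift elsewhere. The passage from an exchange symmetry to a Wasserstein bound, by means of Gaussian smoothing, follows Bonis \cite{Bon}, who builds on \cite{OV}. Exchangeable pairs were applied to Wishart matrices in \cite{FK}.

Section \ref{sec:def} gives the definitions and the two theorems. Section \ref{sec:tools} introduces the change of variables and derives approximate linear identities from it. Section \ref{sec:centered} treats the doubly centered array and Section \ref{sec:full} the full array. The Appendix contains the concentration estimates, which involve only finitely many replicas.

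\section{Definitions and main results}\label{sec:def}

Fix $\lambda>0$ and a probability measure $P$ on $\mathbb R$ with bounded support, not a point mass. We observe $Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+z_{ij}$ for $1\le i<j\le N$, where the $x_i^*\sim P$ and the $z_{ij}\sim\mathcal N(0,1)$ are independent. The posterior of $x^*$ is $\cZ(Y)^{-1}e^{H_Y(x)}P^{\otimes N}(dx)$, with
\[
H_Y(x)=\sum_{i<j}\Big[\sqrt{\frac\lambda N}\,Y_{ij}x_ix_j-\frac{\lambda}{2N}x_i^2x_j^2\Big].
\]
Replicas $x^1,x^2,\dots$ are independent samples from the posterior. Brackets $\langle\cdot\rangle$ denote posterior averages, and $\E$ averages over all the randomness, replicas included. By Bayes' rule, $x^*$ can be regarded as one more replica.

The limit of $N^{-1}\E\log\cZ$ is the maximum over $q\ge0$ of
\[
\Phi(q)=\psi(\lambda q)-\frac{\lambda q^2}4,\qquad
\psi(r)=\E\log\int e^{\sqrt r zx+rxx_1^*-rx^2/2}P(dx),
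\]
where $z\sim\mathcal N(0,1)$, see \cite{LM}. Given a maximizer $\bq$, let $\sm$ and $\sv$ be the mean and variance of the \emph{scalar posterior}, namely the law of $x_1^*$ given $\sqrt{\lambda\bq}\,x_1^*+z$. Then $\bq=\E\sm^2$. We set
\[
v_2=\E\sv^2,\qquad v_3=\E\sv^3,\qquad \beta=\E\sv\sm^2,\qquad \mu=\lambda v_2,
\]
and assume throughout:
\begin{itemize}
\item[\textbf{(H)}] the maximizer $\bq$ is unique, $\mu<1$, and either $\bq=0$ or $P$ is not symmetric about the origin.
\end{itemize}
These are the properties on which the proof in \cite{CCM} rests. Since $\Phi''(\bq)=\lambda(\mu-1)/2$, the second one excludes critical points. By the implicit function theorem, (H) makes the limiting pressure smooth near $\lambda$, and identically zero there if $\bq=0$. Hence \cite[Theorem 1]{CCM} applies.

The overlaps and the rescaled overlap array are
\[
q_{ab}=\frac{x^a\cdot x^b}N,\qquad \xi=(\xi_{ab})_{1\le a<b\le n},\qquad \xi_{ab}=\sqrt N(q_{ab}-\bq).
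\]
For fixed $n$, \cite[Theorem 1]{CCM} states that $\xi$ converges in law to a centered Gaussian array. Its covariance $\Sigma=\Sigma_n$ is that of $\sqrt{\sigma_0}\,g_0+\sqrt{\sigma_1}(g_a+g_b)+\sqrt s\,g_{ab}$, with independent standard Gaussians and
\begin{equation}\label{eq:cov}
s=\frac{v_2}{1-\mu},\qquad
\sigma_1=\frac{\beta}{(1-\mu)(1-\mu+\lambda\beta)},\qquad
\sigma_0=\frac{\operatorname{Var}(\sm^2)}{(1-\mu)^2}+\frac{4\lambda\beta\sigma_1}{1-\mu}.
\end{equation}
We check this form of the covariance in the Appendix. Note that $s>0$, while $\sigma_0$ and $\sigma_1$ are both positive if $\bq>0$ and both zero if $\bq=0$.

We identify arrays with symmetric matrices with zero diagonal, and use the unnormalized Euclidean norm $|Z|^2=\sum_{a<b}Z_{ab}^2$. For random vectors, $\|Z\|=(\E|Z|^2)^{1/2}$, and $W_2(Z,Z')$ is the infimum of $\|Z-Z'\|$ over all couplings. Limits are taken as $N\to\infty$, with $\lambda$ and $P$ fixed.

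\begin{theorem}\label{th:main}
Assume \textup{(H)}. Let $n=n_N\ge2$ be any sequence and let $G$ be a standard Gaussian vector of dimension $\binom n2$. The following are equivalent:
\begin{enumerate}
\item[(a)] $n^3/N\to0$;
\item[(b)] $W_2(\Sigma_n^{-1/2}\xi,G)\to0$;
\item[(c)] there are couplings under which $|\Sigma_n^{-1/2}\xi-G|\to0$ in probability.
\end{enumerate}
If $n^3/N\to\infty$, then $|\Sigma_n^{-1/2}\xi-G|\to\infty$ in probability under every sequence of couplings.
\end{theorem}

For $n\ge4$ the space of arrays is an orthogonal sum $V_0\oplus V_1\oplus V_2$. Here $V_0$ consists of the constant arrays, $V_1$ of the arrays $(f_a+f_b)$ with $\sum_af_a=0$, and $V_2$ of the arrays with zero row sums. On these spaces $\Sigma_n$ acts as multiplication by
\begin{equation}\label{eq:eig}
s+2(n-1)\sigma_1+\tbinom n2\sigma_0,\qquad s+(n-2)\sigma_1,\qquad s,
\end{equation}
respectively. Denote the three projections by $\Pi_0$, $\Pi_1$ and $\Pi$. The \emph{doubly centered} array $\Pi\xi$ retains all but $n$ of the $\binom n2$ degrees of freedom. For $Z\in V_2$, put
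\[
T(Z)=\sum_{a<b<c}Z_{ab}Z_{bc}Z_{ac},\qquad Q(Z)=\Pi\big(((Z^2)_{ab})_{a<b}\big).
\]
Thus $Q$ is the gradient of $T$ on $V_2$.

\begin{theorem}\label{th:exact}
Assume \textup{(H)}, and let $n\to\infty$ with $n\le N^{1/2-\varepsilon}$ for some fixed $\varepsilon>0$. Let $X=\Pi\xi/\sqrt s$, let $G$ be a standard Gaussian vector of $V_2$, and set
\[
\rho_N=\sqrt{\frac{n^3}N},\qquad \kappa=\frac{v_3}{v_2^{3/2}(1-\mu)^{3/2}}>0.
\]
Then
\begin{equation}\label{eq:exact}
W_2(X,G)=\Big(\frac{\kappa}{\sqrt{18}}+o(1)\Big)\rho_N.
\end{equation}
Moreover, under an optimal coupling,
\begin{equation}\label{eq:map}
\Big\|X-G-\frac{\kappa}{3\sqrt N}Q(G)\Big\|=o(\rho_N),\qquad
\E\Big|\frac{T(X)-T(G)}{n^{3/2}}-\frac\kappa6\rho_N\Big|=o(\rho_N).
\end{equation}
\end{theorem}

\begin{remark}
For Ising spins and $\lambda<1$ one has $\kappa=(1-\lambda)^{-3/2}$. Since $\kappa$ is always positive, no choice of prior satisfying (H) postpones the breakdown.
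\end{remark}

\begin{remark}
Changing the covariance does not help either. We shall see that $T(G)/n^{3/2}$ is tight. If $\rho_N\to\infty$ in Theorem \ref{th:exact}, the event $\{T(X)>0\}$ therefore has probability tending to one. Under any centered Gaussian law its probability is at most $1/2$.
\end{remark}

\section{Methods and preliminary results}\label{sec:tools}

Constants $C,c>0$ may depend on $\lambda$ and $P$, and $N$ is always large. A random variable is $O(\delta)$ if its $L^p$ norm is at most $C_p\delta$ for every $p<\infty$.

\subsection{Overlap concentration}

Let $m=\langle x\rangle$ and let $\Gamma=\langle xx^\intercal\rangle-mm^\intercal$. We have $\xi_{ab}=\zeta+u_a+u_b+w_{ab}$, where
\[
\zeta=\frac{|m|^2-N\bq}{\sqrt N},\qquad u_a=\frac{m\cdot(x^a-m)}{\sqrt N},\qquad w_{ab}=\frac{(x^a-m)\cdot(x^b-m)}{\sqrt N}.
\]
The following lemma is proved in the Appendix by the cavity method.

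\begin{lemma}\label{lem:conc}
Under \textup{(H)} the following hold.
\begin{enumerate}
\item[(i)] $\E\exp(c\,\xi_{12}^2)\le C$.
\item[(ii)] Let $\varphi$ be a fixed polynomial in $j$ variables, and let $\bar\varphi$ be its expectation on $j$ replicas of the scalar posterior. Then $N^{-1}\sum_i\varphi(x_i^1,\dots,x_i^j)=\bar\varphi+O(N^{-1/2})$.
\item[(iii)] If $\bq=0$, then $\E\zeta^2\le CN^{-3/4}$.
\end{enumerate}
\end{lemma}

Writing $|\cdot|_F$ for the Frobenius norm, we obtain from (i)
\begin{equation}\label{eq:frob}
|\Gamma|_F^2=N\langle w_{12}^2\rangle=O(N),\qquad
|\langle xx^\intercal\rangle|_F^2=N\langle\xi_{12}^2\rangle=O(N)\ \text{ if }\bq=0.
\end{equation}

\subsection{The exchange identity}

Consider $k$ replicas. For $t>0$ let $\xi^t_{ab}=\xi_{ab}+\sqrt t\,g_{ab}$, $a<b\le k$, where the $g_{ab}$ are standard Gaussians independent of each other and of everything else. We single out the pair of replicas $(1,2)$ and write, for $b\ge3$,
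\begin{gather*}
d=x^1-x^2,\qquad \tau_i=\frac{d_i^2}2,\qquad \omega(x)=\frac{d\cdot x}{\sqrt N},\qquad U=\langle\omega\rangle=u_1-u_2,\\
\omega_b=\omega(x^b)=\xi_{1b}-\xi_{2b},\qquad \gamma_b=\frac{g_{1b}-g_{2b}}{\sqrt t},\qquad \theta_b=\lambda\omega_b+\gamma_b.
\end{gather*}
In such expressions the brackets act only on the unlabelled configuration $x$. Define
\[
\cG=\sigma(Y,x^1,x^2),\qquad \cI_{12}=\sigma\big(\xi^t,\ (x^b)_{b\ge3},\ (g_{ab})_{a,b\ge3},\ (\tau_i)_{i\le N}\big).
\]
Finally, for each site $i$, let
\begin{gather*}
E_i(x)=-\frac{\lambda d_ix_i\,\omega(x)}{\sqrt N}+\frac{\lambda d_i^2x_i^2}N,\qquad z_i=\langle e^{E_i}\rangle,\\
\ell_{ib}=\frac1{z_i}\exp\Big(E_i(x^b)-\frac{d_ix_i^b\gamma_b}{\sqrt N}-\frac{d_i^2(x_i^b)^2}{Nt}\Big),\qquad
\Lambda_i=\frac1{z_i}\prod_{b=3}^k\ell_{ib}.
\end{gather*}
Given $\cG$, the pairs $(x^b,\gamma_b)$ are independent and each $\ell_{ib}$ has mean one. Also $|E_i|\le C$ deterministically.

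\begin{lemma}[Exchange identity]\label{lem:swap}
If $\alpha_1,\dots,\alpha_N$ are bounded and $\cI_{12}$-measurable, then
\begin{equation}\label{eq:swap}
\Xi:=\frac1{2\sqrt N}\sum_{i=1}^Nd_i\alpha_i(1+\Lambda_i)\qquad\text{satisfies}\qquad\E[\Xi\mid\cI_{12}]=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T_i$ exchange $x_i^1$ with $x_i^2$ and, for $j\ne i$ and $b\ge3$, send
\[
Y_{ij}\mapsto Y_{ij}-\sqrt{\frac\lambda N}\,d_id_j,\qquad
g_{1b}\mapsto g_{1b}+\frac{d_ix_i^b}{\sqrt{Nt}},\qquad
g_{2b}\mapsto g_{2b}-\frac{d_ix_i^b}{\sqrt{Nt}}.
\]
This map is an involution. It preserves the reference measure, which is Lebesgue measure for $(Y,g)$ times $P$ for each spin. It changes the sign of $d_i$ and fixes every variable generating $\cI_{12}$.

The marginal density of $Y$ is proportional to $e^{-|Y|^2/2}\cZ(Y)$. Hence the joint density $p$ of $(Y,x^1,\dots,x^k,g)$ is proportional to
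\[
\cZ(Y)^{1-k}\exp\Big(-\frac{|Y|^2}2-\frac{|g|^2}2+\sum_{a\le k}H_Y(x^a)\Big).
\]
Completing the square, $-|Y|^2/2+H_Y(x^1)+H_Y(x^2)$ equals
\[
-\frac12\sum_{j<l}\Big(Y_{jl}-\sqrt{\frac\lambda N}(x_j^1x_l^1+x_j^2x_l^2)\Big)^2+\frac\lambda N\sum_{j<l}x_j^1x_j^2x_l^1x_l^2.
\]
This is invariant under $\mathcal T_i$, because the exchange lowers $x_i^1x_j^1+x_i^2x_j^2$ by $d_id_j$. For a fixed configuration $x$, the shift of $Y$ adds $E_i(x)$ to $H_Y(x)$, so it multiplies $\cZ(Y)$ by $z_i$. Including the shift of $g$, we obtain $p\circ\mathcal T_i=\Lambda_ip$.

For bounded $\cI_{12}$-measurable $f$, the change of variables now gives $\E[d_i\alpha_if]=-\E[d_i\alpha_if\Lambda_i]$. Summing over $i$ proves the claim.
\end{proof}

\subsection{Lemmata}

We now expand \eqref{eq:swap}. Let $7\le k\le2\sqrt N$ and $k/N\le t\le t_1$, where $t_1$ is fixed and constants may depend on it. Set
\[
r_0(t)=\frac1{\sqrt{Nt}}+\Big(N^{1/4}+\frac1{\sqrt t}\Big)\frac k{Nt},\qquad r(t)=\sqrt{\frac k{Nt}}+r_0(t).
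\]
For a weight $\alpha$, define
\[
a(x)=\frac1N\sum_i\tau_i\alpha_ix_i,\qquad L_b=a(x^b)\theta_b-\lambda\langle a\omega\rangle.
\]

\begin{lemma}\label{lem:linear}
The following estimates hold.
\begin{enumerate}
\item[(a)] Let $(h_i,v)$ be either $(1,v_2)$ or $(\frac12(x_i^5-x_i^6)^2,v_3)$. Put $\alpha_i=h_i(x_i^3-x_i^4)$ and $\Omega=\omega(\alpha)-v(\theta_3-\theta_4)$. Then
\[
\big\|\E[\Omega\mid\cI_{12}]\big\|\le Cr(t),\qquad
\Big\|\E\Big[\Omega-\sum_{b=7}^kL_b\Bigm|\cI_{12}\Big]\Big\|\le Cr_0(t).
\]
\item[(b)] For fixed $t$,
\[
\Big\|\E\Big[\sum_{b=3}^{k-1}(\omega_b-U-s\gamma_b)\Bigm|(\xi^t_{ab})_{a<b<k}\Big]\Big\|\le\frac{C_tk}{\sqrt N}.
\]
\item[(c)] The quantity
\[
\Big\|\E\Big[\omega_3-v_2\theta_3+\lambda\beta U-\beta\sum_{b=3}^k(\theta_b-\lambda U)\Bigm|\cI_{12}\Big]\Big\|
\]
is at most $C_tk/\sqrt N$ for fixed $t$. If $\bq=0$, it is at most $Cr(t)$.
\end{enumerate}
\end{lemma}

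\begin{proof}
Let $\alpha$ be one of the weights in (a), or $\alpha=x^3$. Put $S=\{3,4,5,6\}$, and let $\cG_S$ be generated by $\cG$ and $(x^b,\gamma_b)_{b\in S}$.

\emph{Step 1: finitely many factors.} For $F\supset S$ with $|F|\le5$, let $\Lambda_i^F=z_i^{-1}\prod_{b\in F}\ell_{ib}$, and define $\Xi^F$ as in \eqref{eq:swap} with $\Lambda_i^F$ in place of $\Lambda_i$. All the exponents involved are $O((Nt)^{-1/2})$. They have bounded exponential moments, since $Nt\ge1$ and $|E_i|\le C$. Taylor's formula gives
\[
\Lambda_i^F=1-\frac{d_i}{\sqrt N}\Big[\sum_{b\in F}x_i^b\theta_b-\lambda(|F|+1)\langle x_i\omega\rangle\Big]+\frac{d_i^2}NB_i+O\big((Nt)^{-3/2}\big).
\]
Write the brackets occurring in $B_i$ as averages over new replicas. Then $B_i$ is a finite sum of averages of products of two factors. One factor does not depend on $i$ and is $O(1/t)$. The other is a monomial in the spins at site $i$ of replicas other than $1$ and $2$.

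The product of such a monomial with $d_i^3\alpha_i$ is odd under the exchange of replicas $1$ and $2$. By Lemma \ref{lem:conc}(ii), its average over $i$ is $O(N^{-1/2})$. Thus the $B_i$ contribute $O(1/(Nt))$ to $\Xi^F$, and
\begin{equation}\label{eq:finite}
\Xi^F=\omega(\alpha)+\lambda\langle a\omega\rangle-\sum_{b\in F}L_b+O(N^{-1}t^{-3/2}).
\end{equation}

\emph{Step 2: orthogonal expansion.} Expanding the remaining product gives $\Xi=\Xi^S+\sum_J\Xi_J$, where $J$ runs over the nonempty subsets of $\{7,\dots,k\}$ and
\[
\Xi_J=\frac1{2\sqrt N}\sum_id_i\alpha_i\Lambda_i^S\prod_{b\in J}(\ell_{ib}-1).
\]
These terms are orthogonal given $\cG_S$. By \eqref{eq:finite}, $\Xi_{\{b\}}=\Xi^{S\cup\{b\}}-\Xi^S=-L_b+O(N^{-1}t^{-3/2})$. The variables $\Xi_{\{b\}}+L_b$, $b\ge7$, are independent and centered given $\cG_S$, so
\begin{equation}\label{eq:single}
\Big\|\sum_{b\ge7}(\Xi_{\{b\}}+L_b)\Big\|\le C\sqrt k\,N^{-1}t^{-3/2}.
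\end{equation}

For larger sets, let $K_{ij}=\E[(\ell_{ib}-1)(\ell_{jb}-1)\mid\cG]$. Integrating over $\gamma_b$ gives $1+K_{ii}\le e^{C/(Nt)}\langle e^{2E_i}\rangle/z_i^2$. By Cauchy--Schwarz,
\[
|K_{ij}|\le K:=\frac CN\big(t^{-1}+\langle\omega^2\rangle\big).
\]
Splitting $\Lambda_i^S=1+(\Lambda_i^S-1)$, we find
\[
\E[\Xi_J^2\mid\cG]\le CK^{|J|}\Big(\frac1N\sum_{i,j}\big|\E[\alpha_i\alpha_j\mid\cG]\big|+\sum_i\E[(\Lambda_i^S-1)^2\mid\cG]\Big).
\]
The second sum is $O(1/t)$. The first term is always $O(B)$ with $B=N$. For the weights in (a) we have $|\E[\alpha_i\alpha_j\mid\cG]|\le C|\Gamma_{ij}|$, so \eqref{eq:frob} allows $B=\sqrt N$. It also allows $B=\sqrt N$ for $\alpha=x^3$ when $\bq=0$.

Now $\sum_{j\ge2}j\binom kjK^j\le(kK)^2e^{kK}$. The variable $e^{kK}$ is bounded in $L^4$ by Lemma \ref{lem:conc}(i) and Jensen's inequality, because $k\le Nt$ and $k/N\to0$. H\"older's inequality yields
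\begin{equation}\label{eq:higher}
\sum_{|J|\ge2}|J|\,\|\Xi_J\|^2\le C\Big(B+\frac1t\Big)\Big(\frac k{Nt}\Big)^2.
\end{equation}

\emph{Step 3: proof of (a) and (c).} For the weights in (a), Lemma \ref{lem:conc}(ii) shows that, up to $O(N^{-1/2})$, $a(x^b)$ equals $v$ for $b=3$, $-v$ for $b=4$, and $0$ for $b\ge5$. Hence
\[
\Xi^S=\Omega+O\big((Nt)^{-1/2}+N^{-1}t^{-3/2}\big),\qquad \Big\|\sum_{b\ge7}L_b\Big\|\le C\sqrt{\frac k{Nt}}.
\]
Part (a) follows from \eqref{eq:swap}, \eqref{eq:single} and \eqref{eq:higher}.

For $\alpha=x^3$ the corresponding values are $v_2+\beta$ for $b=3$ and $\beta$ for $b\ge4$. Thus $\langle a\omega\rangle=\beta U+O(N^{-1/2})$ and
\[
L_b=v_2\theta_3\mathbf 1_{b=3}+\beta(\theta_b-\lambda U)+O\big((Nt)^{-1/2}\big).
\]
For $b\ge7$ these errors are independent and centered given $\cG_S$. Part (c) follows in the same way as (a).

\emph{Step 4: proof of (b).} Given $\cG$, a square integrable function $R$ of the independent pairs $(x^b,\gamma_b)_{b\ge3}$ has a Hoeffding decomposition $R=\sum_IR_I$. Let $\mathcal N(R)=\sum_I|I|\,\|R_I\|^2$. Take $h=1$ and $R=\Xi-\Omega$. For $J\neq\emptyset$, the components with $I\setminus S=J$ sum to $\Xi_J$. Therefore
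\[
\mathcal N(R)\le4\|R\|^2+\sum_J|J|\,\|\Xi_J\|^2\le C_tk/N.
\]

Let $R^b$ be the same variable with $(b,k)$ in the role of $(3,4)$, and let $\bar R^b$ be its average over $(x^k,\gamma_k)$. The variable $R^b$ changes sign when replicas $b$ and $k$ are exchanged. Hence the average of $\bar R^b$ over $(x^b,\gamma_b)$ is zero, and $\bar R^b_I=0$ unless $b\in I$. It follows that
\[
\Big\|\sum_b\bar R^b\Big\|^2=\sum_I\Big\|\sum_{b\in I}\bar R^b_I\Big\|^2\le\sum_b\mathcal N(\bar R^b)\le\frac{C_tk^2}N.
\]
The corresponding average of $\Omega$ is $(1-\mu)(\omega_b-U-s\gamma_b)$. Conditioning \eqref{eq:swap} on $(\xi^t_{ab})_{a<b<k}$ proves (b).
\end{proof}

The next lemma turns such estimates into Wasserstein bounds. It is a form of the argument in \cite{OV,Bon}.

\begin{lemma}\label{lem:flow}
Let $(Z,\chi)$ be a square integrable random vector, let $g$ be an independent standard Gaussian vector in the space of $Z$, and let $\Sigma$ be positive definite. Put
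\[
X_t=(\Sigma+t)^{-1/2}(Z+\sqrt t\,g),\qquad \Delta_t=\E\big[Z-\Sigma g/\sqrt t\bigm|X_t,\chi\big].
\]
Then, for $t_0\ge0$,
\[
W_2\big((X_{t_0},\chi),(g,\chi)\big)\le\frac12\int_{t_0}^\infty\big\|(\Sigma+t)^{-3/2}\Delta_t\big\|\,dt.
\]
Moreover, $\|A\Delta_t\|$ is non-increasing in $t$ for every fixed matrix $A$.
\end{lemma}

\begin{proof}
Differentiating $X_t$ gives
\begin{equation}\label{eq:velocity}
\E[\partial_tX_t\mid X_t,\chi]=-\tfrac12(\Sigma+t)^{-3/2}\Delta_t.
\end{equation}
The law of $(X_t,\chi)$ therefore solves the continuity equation with this velocity. The $W_2$ length of such a curve is at most the time integral of the $L^2$ norm of its velocity \cite[Theorem 8.3.1]{AGS}. The endpoints are reached in the limit, since $X_t$ tends in $L^2$ to $X_0$ as $t\to0$ and to $g$ as $t\to\infty$.

For the last claim, realize $\sqrt t\,g$ as a Brownian motion $B_t$. For $t'<t$ we have $\E[B_{t'}/t'\mid B_t]=B_t/t$. By the Markov property, $\Delta_t=\E[\Delta_{t'}\mid Z+B_t,\chi]$, and Jensen's inequality concludes.
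\end{proof}

\section{Proof of Theorem \ref{th:exact}, the doubly centered array}\label{sec:centered}

In this section $n\to\infty$ and $n\le N^{1/2-\varepsilon}$. The projection $\Pi$ always refers to the first $n$ replicas. We apply Lemma \ref{lem:flow} in $V_2$, without $\chi$, so that
\[
X_t=\frac{\Pi\xi^t}{\sqrt{s+t}},\qquad \cC_t=\sigma(X_t),\qquad \Delta_t=\E\big[\Pi(\xi-sg/\sqrt t)\bigm|\cC_t\big].
\]

For an array $Z$ write $\square Z=Z_{13}-Z_{23}-Z_{14}+Z_{24}$. This is the scalar product of $Z$ with an element of $V_2$ of norm $2$, so $\square Z=\square\Pi Z$. Permutations of the replicas act irreducibly on $V_2$, which is the Specht module of shape $(n-2,2)$. By Schur's lemma, every random $Z\in V_2$ with a permutation invariant law satisfies
\begin{equation}\label{eq:schur}
\|Z\|^2=\frac{n(n-3)}8\,\|\square Z\|^2.
\end{equation}

\subsection{A first bound}

For $h=1$, the variable $\Omega$ of Lemma \ref{lem:linear}(a) is
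\begin{equation}\label{eq:Omega}
\Omega=(1-\mu)\big[\omega_3-\omega_4-s(\gamma_3-\gamma_4)\big]=(1-\mu)\,\square(\xi-sg/\sqrt t).
\end{equation}
Thus $\|\Delta_t\|\le Cn\,r(t)$ for $2n/N\le t\le1$. We also have the trivial bound $\|\Delta_t\|\le Cn/\sqrt t$ for $t\le1$, and $\|\Delta_t\|\le\|\Delta_1\|\le C\rho_N$ for $t\ge1$. For fixed $L\ge2$ and $\eta\le1$, and $n\le k\le n+2$, direct integration gives
\begin{equation}\label{eq:integral}
n\int_{Ln/N}^\eta r(t)\,dt\le C\big(\sqrt\eta+L^{-1/2}+\sqrt n\,N^{-1/4}\log N\big)\rho_N.
\end{equation}
The last term in parentheses tends to zero. Lemma \ref{lem:flow} now gives
\begin{equation}\label{eq:apriori}
\sup_{t\ge0}W_2(X_t,G)\le C\rho_N.
\end{equation}

We record some consequences for $Q$ and $T$. Taking $G=\Pi g$, we have
\[
\square Q(G)=\sum_{b\ge5}(g_{1b}-g_{2b})(g_{3b}-g_{4b})+O(1).
\]
By \eqref{eq:schur}, $\|Q(G)\|^2=(1+o(1))n^3/2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|Q(G)|\le Cn^2$ and $\operatorname{Var}T(G)\le\|Q(G)\|^2$. Hence
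\begin{equation}\label{eq:gauss}
\frac{|Q(G)|^2}{n^3}\to\frac12\ \text{ in }L^1,\qquad \E T(G)=0,\qquad\|T(G)\|\le Cn^{3/2}.
\end{equation}
For $Z,Z'\in V_2$ we have the elementary bounds
\begin{equation}\label{eq:taylor}
\begin{aligned}
|Q(Z')-Q(Z)|&\le C(|Z|+|Z'|)\,|Z'-Z|,\\
|T(Z')-T(Z)-Q(Z)\cdot(Z'-Z)|&\le C(|Z|+|Z'|)\,|Z'-Z|^2.
\end{aligned}
\end{equation}
Since $|X_t|+|G|=O(n)$, this sum exceeds $nN^{\varepsilon/2}$ with probability smaller than any power of $N$. Also $nN^{\varepsilon/2}\rho_N=o(n^{3/2})$. Couple $X_t$ and $G$ optimally and use \eqref{eq:apriori}. Uniformly in $t\ge0$, we obtain
\begin{gather}
\|Q(X_t)\|^2=(1+o(1))\,n^3/2,\label{eq:Q}\\
\E\big|T(X_t)-T(G)-Q(G)\cdot(X_t-G)\big|=o(n^{3/2}\rho_N).\label{eq:T}
\end{gather}

\subsection{Noise of order $n/N$}

The bounds above allow times $t$ of order $n/N$ to contribute a constant multiple of $\rho_N$. To obtain the exact constant we must show that they do not.

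\begin{lemma}\label{lem:small}
Fix $\delta>0$ and let $t=\delta n/N$. Then $\|\Delta_t\|=o(n/\sqrt t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, it suffices to prove that $\|\E[\square g\mid\cC_t]\|\to0$. Take $k=n$ and put $\tilde x^b=x^b-(n-4)^{-1}\sum_{c=5}^nx^c$. In the definition of $\mathcal T_i$, replace $x_i^b$ by $\tilde x_i^b$ in the shifts of $g_{1b}$ and $g_{2b}$. The new involution changes $\xi^t$ by an element of $V_1$, so it still fixes $\Pi\xi^t$. With $\alpha=x^3-x^4$, the proof of Lemma \ref{lem:swap} gives
\begin{equation}\label{eq:swap2}
\E\Big[\frac{\sqrt t}{2\sqrt N}\sum_id_i\alpha_i\Big(1+\Lambda_i^0\prod_{b=3}^ne_{ib}\Big)\Bigm|\cC_t\Big]=0,
\end{equation}
where
\[
\Lambda_i^0=z_i^{1-n}\prod_{b=3}^ne^{E_i(x^b)},\qquad
e_{ib}=\exp\Big(-\frac{d_i\tilde x_i^b\gamma_b}{\sqrt N}-\frac{d_i^2(\tilde x_i^b)^2}{Nt}\Big).
\]

Given $Y$ and the spins, the product of the $e_{ib}$ over any set of indices $b$ has moments bounded in terms of $\delta$. Given $\cG$, the variable $z_i\Lambda_i^0$ is a product of independent factors with mean one and variance at most $C(1+\langle\omega^2\rangle)/N$. Lemma \ref{lem:conc}(i) therefore gives $\|\Lambda_i^0-1\|\le C\sqrt{n/N}$. Replacing $\Lambda_i^0$ by $1$ in \eqref{eq:swap2} costs at most $C\sqrt{tn}\to0$ in $L^2$.

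Next expand $e_{i3}e_{i4}$ to first order. The remainder is $O(1/n)$ and costs at most $C\sqrt{tN}/n\to0$. With $P_i=\prod_{b\ge5}e_{ib}$, the variable in \eqref{eq:swap2} becomes
\begin{equation}\label{eq:two}
\frac{\sqrt t}{2\sqrt N}\sum_id_i\alpha_i(1+P_i)-\sum_{b=3,4}\sqrt t\,\gamma_b\,\frac1N\sum_i\tau_i\alpha_i\tilde x_i^bP_i.
\end{equation}
Given $\cG$ and the $P_i$, the vector $\alpha$ is centered with covariance $2\Gamma$. By \eqref{eq:frob}, the first term of \eqref{eq:two} has second moment at most $Ct\sqrt N\to0$.

For the second term, let $\hat\Gamma_{ij}=(n-4)^{-1}\sum_{b\ge5}\tilde x_i^b\tilde x_j^b$. Averaging over $g$ alone, we have
\[
\big|\E_g(P_i-1)(P_j-1)\big|=\Big|\exp\Big(\frac{2(n-4)}{Nt}d_id_j\hat\Gamma_{ij}\Big)-1\Big|\le C|\hat\Gamma_{ij}|.
\]
Since $\hat\Gamma$ is an empirical covariance of bounded variables,
\[
\frac1{N^2}\sum_{i,j}\E|\hat\Gamma_{ij}|\le\frac{\E|\Gamma|_F}N+\frac C{\sqrt n}\to0.
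\]
We may therefore replace $P_i$ by $1$. By Lemma \ref{lem:conc}(ii), the expression \eqref{eq:two} then equals $-v_2\sqrt t(\gamma_3-\gamma_4)=-v_2\,\square g$, up to an error that vanishes in $L^2$.
\end{proof}

\subsection{Fixed noise}

\begin{lemma}\label{lem:fixed}
For every fixed $t>0$,
\[
\Big\|\Delta_t-\frac{\kappa s^{3/2}}{(s+t)\sqrt N}\,Q(X_t)\Big\|=o(\rho_N).
\]
\end{lemma}

\begin{proof}
Add one more replica, labelled $0$, with its own noise variables $g_{a0}$. Put
\[
A_b=\frac1{\sqrt N}\sum_i\tau_i(x_i^3-x_i^4)x_i^b.
\]
For $b=0$ and $b\ge7$ this is $O(1)$, by Lemma \ref{lem:conc}(ii). We use \eqref{eq:Omega} and the second estimate of Lemma \ref{lem:linear}(a) with $k=n$, and express $\langle a\omega\rangle$ by means of replica $0$. Up to an $L^2$ error $o(\sqrt{n/N})$,
\begin{equation}\label{eq:second}
\square\Delta_t=\frac1{(1-\mu)\sqrt N}\,\E\Big[\sum_{b=7}^n(A_b\theta_b-A_0\theta_0)\Bigm|\cC_t\Big].
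\end{equation}
We compute this conditional expectation up to $o(\sqrt n)$ by applying Lemma \ref{lem:linear}(a) again, now with $n+1$ replicas.

Primes will denote the quantities attached to the pair $(3,4)$ in place of $(1,2)$. Let $\Omega$ be any relabelled version of the variable in Lemma \ref{lem:linear}(a). Let $f=O(1)$ be measurable with respect to the $\sigma$-field $\cI$ of the corresponding pair. Splitting according to whether $|f|\le N^{\varepsilon/2}$, we get
\[
\big\|\E[f\Omega\mid\cC_t]\big\|\le\big\|f\,\E[\Omega\mid\cI]\big\|\le CN^{\varepsilon/2}\sqrt{n/N}.
\]
A sum of $Cn$ such errors is $o(\sqrt n)$. Write $\omega_b^t=\omega_b+t\gamma_b=\xi^t_{1b}-\xi^t_{2b}$. By \eqref{eq:Omega}, in front of an $\cI_{12}$-measurable factor we may substitute
\begin{equation}\label{eq:rules}
\theta_b-\theta_c\ \longrightarrow\ \frac{\gamma_b-\gamma_c}{1-\mu},\qquad
\gamma_b-\gamma_c\ \longrightarrow\ \frac{\omega^t_b-\omega^t_c}{s+t}.
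\end{equation}
In front of an $\cI_{34}$-measurable factor we may use the primed versions of \eqref{eq:rules}. We may also substitute $A_b-A_0\to v_3(\theta_b'-\theta_0')$, which is the second case of Lemma \ref{lem:linear}(a) with $h_i=\tau_i$.

The variable $\theta_b$ is $\cI_{34}$-measurable, while $A_0$ and $\gamma_b'$ are $\cI_{12}$-measurable. Terms containing a factor $\gamma_0$ or $\gamma_0'$ produced by the substitutions have conditional mean zero. Thus
\begin{align*}
A_b\theta_b-A_0\theta_0&=(A_b-A_0)\theta_b+A_0(\theta_b-\theta_0)\\
&\longrightarrow\ \frac{v_3\gamma_b'\theta_b+A_0\gamma_b}{1-\mu}
\ \longrightarrow\ \frac{v_3\gamma_b\gamma_b'}{(1-\mu)^2}+\frac{v_3\theta_0\gamma_b'+A_0\gamma_b}{1-\mu}.
\end{align*}
The sum $\sum_{b=3}^n\gamma_b$ is a multiple of the difference of two row sums of $g$. It is therefore centered and independent of $(\cC_t,A_0,\theta_0)$, and the same holds for its primed version. So the last fraction, summed over $7\le b\le n$, has conditional expectation $O(1)$.

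Let bars denote averages over $7\le b\le n$. Then $\sum_b\gamma_b\gamma_b'=\sum_b(\gamma_b-\bar\gamma)(\gamma_b'-\bar\gamma')+O(1)$. Apply the second rule in \eqref{eq:rules} to the first factor. The result is a function of $\xi^t$, hence $\cI_{34}$-measurable, and we can apply the primed rule to the second factor. We obtain
\[
\frac1{(s+t)^2}\sum_{b=7}^n(\omega_b^t-\bar\omega^t)(\omega_b'^{\,t}-\bar\omega'^{\,t})=\frac{\square Q(X_t)}{s+t}+O(1).
\]
For this equality, note that the left side is unchanged when $\xi^t$ is replaced by $\Pi\xi^t$, whose entries are $O(1)$ and whose row sums vanish.

Substitute this into \eqref{eq:second} and use $v_3/(1-\mu)^3=\kappa s^{3/2}$. The lemma follows from \eqref{eq:schur}.
\end{proof}

\subsection{End of the proof}

We claim that
\begin{equation}\label{eq:key}
\int_0^\infty\Big\|\Delta_t-\frac{\kappa s^{3/2}}{(s+t)\sqrt N}\,Q(X_t)\Big\|\frac{dt}{(s+t)^{3/2}}=o(\rho_N).
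\end{equation}
Fix small $\delta,\eta>0$ and a large $L$. The integral over $[\eta,1/\eta]$ is $o(\rho_N)$ by Lemma \ref{lem:fixed} and dominated convergence. Outside this interval the term containing $Q$ contributes at most $C\eta\rho_N$, by \eqref{eq:Q}. The term $\Delta_t$ contributes
\begin{itemize}
\item at most $C\sqrt\delta\,\rho_N$ on $[0,\delta n/N]$, by the trivial bound;
\item $o(\rho_N)$ on $[\delta n/N,Ln/N]$, by Lemma \ref{lem:small} and the monotonicity of $\|\Delta_t\|$;
\item at most $C(\sqrt\eta+L^{-1/2}+o(1))\rho_N$ on $[Ln/N,\eta]$, by \eqref{eq:integral};
\item at most $C\sqrt\eta\,\rho_N$ on $[1/\eta,\infty)$.
\end{itemize}
Here $C$ does not depend on $\delta$, $\eta$ or $L$. This proves \eqref{eq:key}.

Put $c_N=\kappa/(3\sqrt N)$, and note that $\frac12\int_0^\infty s^{3/2}(s+t)^{-5/2}dt=\frac13$. Lemma \ref{lem:flow}, \eqref{eq:Q} and \eqref{eq:key} give
\[
W_2(X,G)\le(1+o(1))\,c_N\|Q(G)\|.
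\]
Applying \eqref{eq:velocity} to the derivative of $\E T(X_t)$, the same estimates give
\[
\E T(X)=\frac12\int_0^\infty\frac{\E[Q(X_t)\cdot\Delta_t]}{(s+t)^{3/2}}\,dt=(1+o(1))\,c_N\|Q(G)\|^2.
\]

Let $D=X-G$ under an optimal coupling. By \eqref{eq:T}, $\E[Q(G)\cdot D]=(1+o(1))c_N\|Q(G)\|^2$. Hence
\[
\|D-c_NQ(G)\|^2=\|D\|^2-2c_N\E[Q(G)\cdot D]+c_N^2\|Q(G)\|^2=o(\rho_N^2).
\]
This is the first statement in \eqref{eq:map}. It implies \eqref{eq:exact}, since $c_N\|Q(G)\|=(\kappa/\sqrt{18}+o(1))\rho_N$. Inserting it in \eqref{eq:T} and using \eqref{eq:gauss} gives the second statement in \eqref{eq:map}. \qed

\section{Proof of Theorem \ref{th:main}}\label{sec:full}

Clearly (b) implies (c).

\subsection{The lower bound}

For $4\le n'\le n$, the space $V_2$ of the first $n'$ replicas embeds in that of all $n$ replicas, by adding zero entries. The projection of $\Sigma_n^{-1/2}\xi$ on this subspace is the array $X'$ of Theorem \ref{th:exact} for $n'$ replicas. Any coupling of $\Sigma_n^{-1/2}\xi$ with $G$ thus induces a coupling of $X'$ with a standard Gaussian $G'$, and $|X'-G'|\le|\Sigma_n^{-1/2}\xi-G|$. By \eqref{eq:gauss} and \eqref{eq:taylor},
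\begin{equation}\label{eq:lip}
\frac{|T(X')-T(G')|}{(n')^{3/2}}\le R_N\big(|X'-G'|+|X'-G'|^2\big)
\end{equation}
for a tight sequence $R_N$.

Suppose that (c) holds and that $n^3/N\ge\delta>0$ along a subsequence. Take $n'=\lfloor(\delta N)^{1/3}\rfloor$. Along a further subsequence, $T(G')/(n')^{3/2}$ converges in law. By \eqref{eq:lip}, $T(X')/(n')^{3/2}$ has the same limit. By \eqref{eq:map}, it also converges to that law translated by $\kappa\sqrt\delta/6>0$. No probability measure is invariant under a nonzero translation, so (c) implies (a).

If $n^3/N\to\infty$, take $n'=\min(n,\lfloor N^{2/5}\rfloor)$. Then $T(X')/(n')^{3/2}\to\infty$ in probability by \eqref{eq:map}, while $T(G')/(n')^{3/2}$ is tight. Both facts concern only the marginal laws. The last assertion of the theorem follows from \eqref{eq:lip}.

\subsection{The upper bound}

Assume (a). For bounded $n$, (b) follows from \cite[Theorem 1]{CCM} and the uniform integrability given by Lemma \ref{lem:conc}(i). Arguing along subsequences, we may assume $n\to\infty$.

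Write $\hat g_{ab}=g_{ab}/\sqrt t$ and $\hat g_a=\sum_{b\ne a}\hat g_{ab}$, with indices in $\{1,\dots,n\}$. Let $\E_t$ be conditional expectation given $(\xi^t_{ab})_{a<b\le n}$. From now on $\Delta_t=\E_t[\xi-\Sigma_n\hat g]$, so that
\begin{equation}\label{eq:Delta}
(\Delta_t)_{ab}=\E_t\Big[(w_{ab}-s\hat g_{ab})+(u_a-\sigma_1\hat g_a)+(u_b-\sigma_1\hat g_b)+\Big(\zeta-\sigma_0\sum_{c<e}\hat g_{ce}\Big)\Big].
\end{equation}

Apply Lemma \ref{lem:linear} with $k=n+2$ and with the pair $(a,n+1)$ in place of $(1,2)$. Replica $n+2$ plays the role of $4$ in part (a), of $k$ in part (b), and of $3$ in part (c). Under $\E_t$ we may average over the two added replicas and their noise variables. For $b\le n$, this averaging sends
\[
\omega_b\mapsto u_a+w_{ab},\qquad \gamma_b\mapsto\hat g_{ab},\qquad U\mapsto u_a,\qquad \omega_{n+2}\mapsto u_a,\qquad\gamma_{n+2}\mapsto0.
\]
For $2n/N\le t\le1$ in the first line below, and for fixed $t$ in the other two, we obtain
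\begin{align}
\big\|\E_t[w_{ab}-s\hat g_{ab}]\big\|&\le Cr(t),\label{eq:w}\\
\Big\|\E_t\sum_{b\ne a}(w_{ab}-s\hat g_{ab})\Big\|&\le C_tn/\sqrt N,\label{eq:wsum}\\
\Big\|\E_t\Big[(1-\mu+\lambda\beta)u_a-\beta\sum_{b\ne a}(\lambda w_{ab}+\hat g_{ab})\Big]\Big\|&\le C_tn/\sqrt N.\label{eq:u}
\end{align}
If $\bq=0$, the right side of \eqref{eq:u} can be replaced by $Cr(t)$ in the whole range $2n/N\le t\le1$.

\medskip
\emph{The case $\bq=0$.} Here $\beta=\sigma_0=\sigma_1=0$ and $\Sigma_n=sI$. By \eqref{eq:Delta}, $\|\Delta_t\|\le Cn(r(t)+\|\zeta\|)$ for $2n/N\le t\le1$. Integrating as for \eqref{eq:apriori} and using Lemma \ref{lem:conc}(iii), we get
\[
W_2(\Sigma_n^{-1/2}\xi,G)\le C\big(\rho_N+nN^{-3/8}\big)\to0.
\]

\emph{The case $\bq>0$.} Since $\lambda s+1=1/(1-\mu)$, the estimates \eqref{eq:wsum} and \eqref{eq:u} combine to give
\[
\big\|\E_t[u_a-\sigma_1\hat g_a]\big\|\le C_tn/\sqrt N.
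\]
An array $Z$ with row sums $Z_a$ satisfies $|\Pi_1Z|^2\le\sum_aZ_a^2/(n-2)$. An array $Z=(f_a+f_b)$ satisfies $|\Pi_1Z|^2\le(n-2)\sum_af_a^2$ and $\Pi Z=0$. Therefore \eqref{eq:Delta} yields
\begin{equation}\label{eq:parts}
\|\Pi\Delta_t\|\le Cn\,r(t)\quad(2n/N\le t\le1),\qquad
\|\Pi_1\Delta_t\|\le C_t\frac{n^2}{\sqrt N}\quad(t\text{ fixed}).
\end{equation}
For $t\le1$ we also have the trivial bounds $\|\Pi\Delta_t\|\le Cn/\sqrt t$ and $\|\Pi_1\Delta_t\|\le Cn^{3/2}/\sqrt t$.

Apply Lemma \ref{lem:flow} in $V_1\oplus V_2$, with $Z=(I-\Pi_0)\xi$ and $\chi=\Sigma_n^{-1/2}\Pi_0(\xi+g')$, where $g'$ is another standard Gaussian array. For $t\le1$, the pair $(X_t,\chi)$ can be produced from $\xi^t$ by adding independent noise in $V_0$. By Jensen's inequality, \eqref{eq:parts} and the trivial bounds remain valid for the variable $\Delta_t$ of that lemma. Larger times are covered by monotonicity.

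As before, the $V_2$ component contributes at most $C\rho_N$ to the integral. On $V_1$ the eigenvalue in \eqref{eq:eig} is at least $cn$. For fixed $\eta\in(0,1)$, the $V_1$ component therefore contributes at most
\[
C\int_0^\eta\frac{dt}{\sqrt t}+C_\eta\frac{n^2}{\sqrt N}\int_\eta^\infty\frac{dt}{(cn+t)^{3/2}}\le C\sqrt\eta+C_\eta\rho_N.
\]
Let $N\to\infty$ and then $\eta\to0$. Since $\|\chi-\Sigma_n^{-1/2}\Pi_0\xi\|\le C/n$, we conclude that
\[
W_2\big(\Sigma_n^{-1/2}\xi,\ \chi+(I-\Pi_0)G\big)\to0,
\]
with $G$ independent of $\chi$.

It remains to treat the one-dimensional variable $\chi$. Let $\bar\xi_j$ be the mean of $\xi_{ab}$ over $a<b\le j$. By \eqref{eq:eig}, the coordinate of $\chi$ in $V_0$ is $\bar\xi_n/\sqrt{\sigma_0}+o(1)$ in $L^2$. The replicas are independent given $Y$, so $\|\bar\xi_j-\zeta\|\le C/\sqrt j$ for all $j$ and $N$. Hence $\|\bar\xi_n-\bar\xi_j\|\le C/\sqrt j$ for $j\le n$. For fixed $j$, the variable $\bar\xi_j$ converges in $W_2$ to a centered Gaussian, whose variance tends to $\sigma_0$ as $j\to\infty$. Thus $\chi$ converges in $W_2$ to a standard Gaussian, and (b) follows. \qed

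\section{Conclusions and perspectives}

Under (H), the Gaussian description of the overlap array is valid in Wasserstein distance for $o(N^{1/3})$ replicas and no more. The exponent does not depend on the prior or on the signal-to-noise ratio. For $1\ll n\le N^{1/2-\varepsilon}$, these enter the first correction to the standardized, doubly centered array only through $\kappa$.

We have not proved that the constant in \eqref{eq:exact} is also the exact constant for the full array, for which it is a lower bound. Nor have we proved convergence in total variation. That is false for discrete priors, but we expect it for priors with a smooth density.

Our results concern a fixed non-critical $\lambda$. The factor $(1-\mu)^{-3/2}$ in $\kappa$ suggests that near a critical point the admissible number of replicas is of order $(1-\mu)N^{1/3}$. It would then become of order one when $1-\mu$ is of order $N^{-1/3}$. The exchange identity is exact at every $\lambda$, so it may be of use in that regime.

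\appendix
\section{Proof of Lemma \ref{lem:conc}}

The arguments below follow the methods of \cite{Tal,EKJ,EK,CCM}. We write $\hat q_{ab}=q_{ab}-\bq$.

\subsection{Deviations of order one}

We first show that, for each $\delta>0$,
\begin{equation}\label{eq:ld}
\mathbb P(|\hat q_{12}|>\delta)\le C_\delta e^{-c_\delta N}.
\end{equation}
We may replace $q_{12}$ by $q_{1*}=x^1\cdot x^*/N$. Let $\cZ_I$ be the partition function restricted to $q_{1*}\in I=[u,u+\eta]$. As in \cite{EK}, fix $x^*$ and interpolate between $H_Y$ and the one-body Hamiltonian in the next display. Gaussian integration by parts shows that the derivative of the restricted pressure is the mean of
\[
-\frac\lambda4(q_{12}-|u|)^2+\frac\lambda2(q_{1*}-u)^2-\frac{\lambda u^2}4,
\]
up to $C/N$. Dropping the first term, and the restriction in the one-body model, gives
\[
\frac1N\E_z\log\cZ_I\le\frac1N\sum_i\E_z\log\int e^{\sqrt{\lambda|u|}zx+\lambda uxx_i^*-\lambda|u|x^2/2}P(dx)-\frac{\lambda u^2}4+\frac{\lambda\eta^2}2+\frac CN.
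\]

The summands are bounded and independent. Their mean is $\psi(\lambda u)$ if $u\ge0$. If $u<0$, it is $\psi(\lambda|u|)$ minus the relative entropy between the laws of $y$ and $-y$, where $y=\sqrt{\lambda|u|}\,x_1^*+z$. This entropy is positive unless $P$ is symmetric. By (H), the mean minus $\lambda u^2/4$ is a continuous function of $u$ which is strictly below $\Phi(\bq)$ for $u\ne\bq$.

Cover the bounded range of possible values with $|q_{1*}-\bq|>\delta$ by finitely many short intervals. Gaussian concentration and Hoeffding's inequality give $\log\cZ_I\le N(\Phi(\bq)-2c)$ for each of them, outside an exponentially small event. Gaussian concentration, the bounded differences inequality in $x^*$ and the limit formula for the pressure give $\log\cZ\ge N(\Phi(\bq)-c)$ outside another such event. This proves \eqref{eq:ld}.

\subsection{The cavity estimates}

We use the cavity interpolation $(\nu_t)_{0\le t\le1}$ of \cite[Section 3 and Appendix A]{CCM}. It has $\nu_1=\E$. Under $\nu_0$, the spins $\epsilon^a=x_N^a$ are replicas of the scalar posterior and are independent of all other spins. Put $\hat q^-_{ab}=\hat q_{ab}-\epsilon^a\epsilon^b/N$ and $J_{ab}=\epsilon^a\epsilon^b\hat q_{ab}^-$. For a bounded function $f$ of $j$ replicas,
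\[
\nu_t'(f)=\lambda\,\nu_t\Big(f\Big[\sum_{a<b\le j}J_{ab}-(j-1)\sum_{a\le j}J_{a,j+1}+\binom j2J_{j+1,j+2}\Big]\Big).
\]
Moreover $\nu_t(f)\le C_j\E f$ for $f\ge0$. The Taylor remainder of order $l$ at $t=0$ is therefore bounded by a constant times a finite sum of terms $\E|f\,\hat q^-_{a_1b_1}\cdots\hat q^-_{a_lb_l}|$.

\medskip
\emph{Proof of (i).} Let $f$ be a $C^1$ function of $\hat q_{12}$. Let $f_0$ and $f_1$ be the suprema of $|f|$ and $|f'|$ within distance $C/N$ of $\hat q_{12}$. Put $\mathbf y=(\E\hat q_{12}f,\E\hat q_{13}f,\E\hat q_{34}f)^\intercal$.

By symmetry between sites, $\E\hat q_{ab}f=\E(\epsilon^a\epsilon^b-\bq)f$. Replace $\hat q_{12}$ by $\hat q_{12}^-$ in $f$ and expand to first order at $t=0$. The term of order zero vanishes. In the first order term, integrate out the cavity spins and then return from $\nu_0$ to $\E$. As in \cite[Section 4]{CCM}, this gives
\begin{equation}\label{eq:cavity}
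|(I-\lambda M)\mathbf y|\le\frac CN\,\E(f_0+f_1)+C\sum_{a<b\le8}\E f_0\hat q_{ab}^2,
\end{equation}
where $a_3=\operatorname{Var}(\sm^2)$, $a_2=a_3+\beta$, $a_1=a_3+2\beta+v_2$ and
\[
M=\begin{pmatrix}a_1&-2a_2&a_3\\ a_2&a_1-a_2-2a_3&3a_3-2a_2\\ a_3&4a_2-6a_3&a_1-6a_2+6a_3\end{pmatrix}.
\]
The row vectors $l_2=(1,-2,1)$, $l_1=(0,1,-1)$ and $l_0=(0,0,1)$ satisfy
\[
l_2M=v_2l_2,\qquad l_1M=\beta l_2+(v_2-\beta)l_1,\qquad l_0M=a_3l_2+4\beta l_1+v_2l_0.
\]
Thus $I-\lambda M$ is invertible under (H). The three covariances in \cite{CCM} are the entries of $(I-\lambda M)^{-1}(a_1,a_2,a_3)^\intercal$. Applying $l_2,l_1,l_0$ to this vector gives $s,\sigma_1,\sigma_0$ as in \eqref{eq:cov}.

Now take $f(x)=xe^{cNx^2}$ with $c\le1$, and put $F=e^{c\xi_{12}^2}$. We use $|x|e^{cNx^2}y^2\le|x|^3e^{cNx^2}+|y|^3e^{cNy^2}$ in \eqref{eq:cavity}. With $C$ independent of $c$, this gives
\[
\E\xi_{12}^2F\le C\,\E F+Cc\,\E\xi_{12}^2F+C\,\E|\hat q_{12}|\xi_{12}^2F.
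\]
Split the last expectation at $|\hat q_{12}|=1/(4C)$. For $c$ small enough, $Cc\le1/4$, and the part above this level is bounded by a constant, by \eqref{eq:ld}. Hence $\E\xi_{12}^2F\le C'\E F$. Splitting at $\xi_{12}^2=2C'$ now gives $\E F\le e^{2cC'}+\frac12\E F$, which proves (i).

\medskip
\emph{Proof of (ii).} Let $A=N^{-1}\sum_i(\varphi(x_i^1,\dots,x_i^j)-\bar\varphi)$, and let $A^-$ omit the term $i=N$. By symmetry, $\E A^{2p}=\E(\varphi(\epsilon)-\bar\varphi)A^{2p-1}$. The same expression with $A^-$ in place of $A$ has mean zero under $\nu_0$. Put $y=\|A\|_{L^{2p}}+1/N$. By (i) and H\"older's inequality,
\[
\E A^{2p}\le C\big(N^{-1/2}y^{2p-1}+N^{-1}y^{2p-2}\big).
\]
Hence $y\le CN^{-1/2}$.

\medskip
\emph{Proof of (iii).} If $\bq=0$, the $\epsilon^a$ are independent and centered under $\nu_0$. A first order expansion gives
\[
\E q_{12}q_{13}=\E\epsilon^1\epsilon^2\hat q^-_{13}+O(N^{-3/2})=\mu\,\nu_0(\hat q^-_{12}\hat q^-_{13})+O(N^{-3/2})=\mu\,\E q_{12}q_{13}+O(N^{-3/2}).
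\]
So both $\E q_{12}q_{13}$ and $\nu_0(\hat q^-_{12}\hat q^-_{13})$ are $O(N^{-3/2})$.

Next, $\E\epsilon^1\epsilon^2\epsilon^3\epsilon^4=O(N^{-1})$, because its Taylor terms of orders zero and one vanish. Expanding to second order,
\[
\E q_{12}q_{34}=\mu\,\nu_0(\hat q^-_{12}\hat q^-_{34})+\tfrac12\nu_0''(\epsilon^1\epsilon^2\hat q^-_{34})+O(N^{-2}).
\]
We have $\nu_0'(\hat q^-_{12}\hat q^-_{34})=0$ and $\E\epsilon^1\epsilon^2q_{34}=\E q_{12}q_{34}=O(N^{-1})$. The first term is therefore $\mu\,\E q_{12}q_{34}+O(N^{-2})$.

The second term is a linear combination of products
\[
\nu_0(\epsilon^1\epsilon^2\epsilon^a\epsilon^b\epsilon^c\epsilon^e)\,\nu_0(\hat q^-_{ab}\hat q^-_{ce}\hat q^-_{34}).
\]
The first factor vanishes unless each index present occurs at least twice. This forces one of $3$ and $4$ to be absent from $\{a,b,c,e\}$. Averaging over that replica and applying Cauchy--Schwarz, we bound the second factor by $CN^{-1}\nu_0(\hat q^-_{12}\hat q^-_{13})^{1/2}\le CN^{-7/4}$. Since $\mu<1$, we conclude that $\E\zeta^2=N\,\E q_{12}q_{34}\le CN^{-3/4}$. \qed

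\end{document}
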